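# EXACT UNLEARNING FROM SPARSE RETRAINING ARCHIVES BEYOND RIDGE REGRESSION: GENERIC IDENTIFIABILITY FOR ANALYTIC LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A dataset with $M$ deletable groups has $2^M$ retraining outcomes. Recent work shows that a few randomly chosen outcomes determine all the others for ridge regression, at a worst-case cost exponential in the rank of the deletable data. We prove that, for almost every dataset, neither a quadratic loss nor low rank is needed. For $\ell_2$-regularized logistic regression on $N$ records, $O(N+\log(1/\delta))$ uniformly random retrainings determine every outcome exactly with probability $1-\delta$, and no archive of fewer than $N$ models does. This holds in every dimension, provided $M\ge2\log_2s+16$, where $s$ bounds the size of each group and of the undeletable background. The same bounds hold for other linear models with nonpolynomial analytic convex losses, under conditions on the labels and the background. For general analytic convex losses with nondegenerate group gradients, enough groups and no background, an archive linear in the number of loss parameters suffices at almost every regularization strength. Analyticity cannot be weakened to smoothness: the hinge loss and some $C^\infty$ losses need $2^{M-1}$ models on an open set of datasets in dimension $M$. We also give generic archive bounds for symmetric rational training algorithms, convex or not. All guarantees are information-theoretic, and we do not give an efficient decoder.

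## 1 INTRODUCTION

Exact unlearning must return the model that retraining would produce after some records are removed (Cao & Yang, 2015; Ginart et al., 2019). Anonymous (2027) asked whether past retrainings can answer future requests without access to the data. For ridge regression with deleted curvature of rank $r$, they show at fixed confidence that $O(2^rMr^2)$ uniformly random retrainings determine the *catalog* of all $2^M$ targets. They also show that $\Omega(2^r(M-r))$ are necessary in the worst case.

Their argument uses two properties of ridge regression. Each group has finitely many sufficient statistics, and the retrained model is a rational function of the request, of degree at most $r$. Logistic regression has neither property. Even for ridge regression, the upper bound exceeds the size of the catalog once $r\ge M$.

Counting equations and unknowns does not resolve the general case. Requests come from a finite set, so they cannot be assumed generic. Moreover, a locally unique solution of the nonlinear equations may have distant rivals. This leaves two questions.

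**Q1 (Acquisition):** *How many random retrainings determine the catalog when the loss is not quadratic and the data have full rank?*

**Q2 (Scope):** *Which properties of a learner make sparse archives sufficient?*

We study both questions for datasets outside a Lebesgue null set. Our contributions are as follows.

- **Optimal acquisition for linear models (Q1).** For logistic regression with $M\ge2\log_2s+16$, the required archive size at fixed confidence is $\Theta(N)$, whatever the dimension, rank or regularization strength. The lower bound holds even for requests chosen with knowledge of the data. Theorem 5.1 gives the conditions for other nonpolynomial losses.
- **General analytic losses (Q2).** With nondegenerate group gradients, enough groups, no background and generic regularization, $O(p)$ random models suffice, where $p$ counts the parameters of the group losses (Theorem 5.2). Smooth losses with a flat piece can require exponentially many (Proposition 5.3).
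- **Nonconvex training (Q2).** For symmetric rational algorithms, requests of a given size are determined by an archive nearly linear in the number of data coordinates times the logarithm of the degree (Theorem 5.4). This covers gradient descent on polynomial networks.
- **Leakage.** For logistic regression as above with no background, every archive that determines the catalog also determines all the signed training records (Corollary 5.5).

## 2 RELATED WORK

**Unlearning and retraining prediction.** The closest work is Anonymous (2027), whose acquisition model and rank-growth argument we use. Their guarantee covers every low-rank ridge instance and comes with a convex decoder. Ours covers many more learners, but only generic instances. Sufficient statistics permit exact deletion for ridge heads (Quan et al., 2026). For logistic regression, Newton updates give certified approximate removal using the data (Guo et al., 2020). Datamodels approximate retraining outcomes from runs on random subsets (Ilyas et al., 2022). We know of no earlier exact all-target guarantee from model archives for a nonquadratic loss.

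**Data reconstruction.** Balle et al. (2022) recover one record from a generalized linear model when all other records are known. Bertran et al. (2024) attack the pair of models released before and after a deletion. Shen et al. (2026) study identifiability from the optimality conditions of one trained network. In our setting no record is known, and each model has only $d$ coordinates.

**Identifiability.** Fitting an objective to observed minimizers is inverse optimization (Keshavarz et al., 2011). Sontag (2002) and Boullé et al. (2026) identify analytic systems from generic experiments. They draw experiments from a continuum, so their theorems do not cover deletion masks.

Several of our tools have precedents. Our passage from local to global uniqueness parallels the theorem that vertex-redundant rigidity implies global rigidity (Tanigawa, 2015), and its proof solves a Pexider-type equation (Aczél, 1966). Spaces of lowest-order Taylor terms come from de Boor & Ron (1990). Theorem 5.4 combines the function-field view of identifiability (Ovchinnikov et al., 2021) with an averaging argument in the spirit of matroid sampling (Karger, 1998).

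## 3 PROBLEM FORMULATION

### 3.1 Learners and deletion requests

A *type* is a connected open subset $\mathcal X$ of a Euclidean space, together with a real analytic loss $L:\mathbb R^d\times\mathcal X\to\mathbb R$ that is convex in its first argument. A countable family of types is public. Types encode discrete information, such as the size and labels of a group.

An *instance* assigns a type $(\mathcal X_j,L_j)$ and data $\xi_j\in\mathcal X_j$ to each $j\in\{0,\dots,M\}$. Groups $1,\dots,M$ are deletable. Group $0$ is a private, undeletable *background*, and "no background" means $L_0=0$. Write $X=(\xi_0,\dots,\xi_M)$ and $g_j=\nabla_\theta L_j$.

A request is a mask $z\in\{0,1\}^M$, where $z_j=1$ means that group $j$ is **retained**. For a public $\lambda>0$, the target $\theta_z=\theta_z(X)$ minimizes $\frac\lambda2\|\theta\|^2+L_0+\sum_jz_jL_j$. It is the unique solution of

$$\lambda\theta+g_0(\theta;\xi_0)+\sum_{j=1}^Mz_jg_j(\theta;\xi_j)=0. \tag{1}$$

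By the implicit function theorem, $\theta_z$ is analytic in $(\lambda,X)$.

The first-order changes of a group's gradient field form the space

$$V_j(\xi)=\{\theta\mapsto\partial_\xi g_j(\theta;\xi)v: v\text{ a data direction}\}.$$

Set $m_j=\max_\xi\dim V_j(\xi)$ and $p=\sum_{j=0}^Mm_j$. Thus $p$ is at most the number of real data coordinates.

In a *linear model*, group $j$ consists of records $(x_i,y_i)$ for $i\in G_j$, and

$$L_j=\sum_{i\in G_j}\ell_{y_i}(\theta^\top x_i).$$

The labels lie in a countable set and form the type. The data $\xi_j$ are the features $x_i\in\mathbb R^d$. Let $N$ be the total number of records and $s=\max_{0\le j\le M}|G_j|$.

### 3.2 Archives and exact recovery

For a set $S$ of masks, the archive consists of $S$ and $\Theta_S(X)=(\theta_z)_{z\in S}$. A *uniform archive of size $n$* contains the original model, with mask $\mathbf 1$, and $n$ independent uniform masks.

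A *competitor* is an instance with the same $M,d,\lambda$ whose types satisfy $p'\le p$ and $m_0'\le m_0$. It has no background if the true instance has none. Its types and data are otherwise arbitrary, and its data need not be generic.

**Definition 3.1 (Exact recovery).** The set $S$ *determines the catalog* at $X$ if every competitor with the same archive has the same target at all $2^M$ masks. It *determines the group gradients* if every such competitor has $g'_j(\cdot;\xi'_j)=g_j(\cdot;\xi_j)$ for all $j$.

"Almost every $X$" refers to Lebesgue measure with the types fixed. In Theorem 5.1 we will have $m_j=d|G_j|$. The competitors then include all datasets with at most $N$ records, at most $|G_0|$ of them in the background. The decoder therefore needs neither the labels nor the sizes of the deletable groups.

## 4 MAIN INTUITION

**Step 1: Linearize in the data.** Let $H_z\succeq\lambda I$ be the Hessian of the objective at $\theta_z$. Differentiating Eq. (1) in a direction $v=(v_j)$ gives

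$$d\theta_z[v]=-H_z^{-1}r_\psi(z),\qquad r_\psi(z)=\psi_0(\theta_z)+\sum_{j=1}^Mz_j\psi_j(\theta_z), \tag{2}$$

where $\psi_j=\partial_\xi g_j(\cdot;\xi_j)v_j$. So the rank of $d\Theta_S$ equals the rank of the *evaluation map* $\psi\mapsto(r_\psi(z))_{z\in S}$ on $\prod_jV_j(\xi_j)$. By analyticity, full rank at one dataset gives full rank at almost every dataset.

**Step 2: Build a dataset at which every change is visible.** Under strong regularization, $\lambda\theta_z$ is close to a subset sum of vectors $a_j$. Take these to be Fibonacci multiples of coordinate vectors. The patterns $110$ and $001$ then give the same sum from different groups, and comparing them isolates three components of $\psi$. This yields a detection probability of $1/16$, in place of the $2^{-r}$ of worst-case ridge regression. For linear models, collinear features reduce the argument to one dimension.

**Step 3: Exclude distant competitors.** A model trained without group $k$ does not depend on $\xi_k$. If such models locally identify all the other groups, a competitor can follow the true data only group by group. Equation (1) then forces its gradients to be a common matrix multiple of the true gradients, and both instances have the same targets.

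## 5 THEORETICAL ANALYSIS AND ALGORITHM DESIGN

Throughout, $0<\delta<1$.

### 5.1 Acquisition complexity

**Theorem 5.1 (Linear models).** *Consider a linear model with any $d\ge1$ and $\lambda>0$, and with $M\ge2\log_2s+16$. Assume that:*

1. *every $\ell_y$ is convex, real analytic on $\mathbb R$, and not a polynomial;*
2. *every deletable group contains a record with $\ell'_{y_i}(0)\ne0$;*
3. *either there is no background, or every $\ell'_y(t)$ is a rational function of finitely many real exponentials $e^{ct}$.*

*Then the following hold for almost every choice of features.*

*(a) With probability at least $1-\delta$, the catalog is determined by a uniform archive of size*

$$n\ge64N+256\ln(3M/\delta). \tag{3}$$

*(b) No set of fewer than $N$ masks determines the catalog.*

*(c) If all groups are single records and there is no background, then for fixed $\varepsilon>0$, size $n\ge(2+\varepsilon)N$ suffices with probability tending to one as $N\to\infty$.*

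The logistic and exponential losses satisfy all three assumptions, with arbitrary labels and a private background. So does the Poisson loss $e^t-yt$, provided each deletable group has a label other than $1$.

Part (b) marks a real difference from ridge regression, whose archive size is bounded independently of the group sizes. Here it grows linearly with the number of records, even when the groups are exponentially large in $M$.

For general types, let $q$ be an integer with the following property. For each $j$ there is a $\xi$ at which the degree-$q$ Taylor polynomials at $\theta=0$ of the fields in $V_j(\xi)$ span $m_j$ dimensions. Such a $q$ exists by analyticity, and it depends only on which types occur.

**Theorem 5.2 (General analytic losses).** *Suppose there is no background, each map $\xi\mapsto g_j(0;\xi)$ with $j\ge1$ has rank $d$ somewhere, and*

$$M>d\,(2\lceil\log_2(q+1)\rceil+6).$$

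*For all but countably many $\lambda$ and almost every $X$, a uniform archive of size $n\ge64p+256\ln(3M/\delta)$ determines the catalog and the group gradients with probability at least $1-\delta$. No set of fewer than $p/d$ masks determines the catalog.*

The rank assumption holds, for example, for softmax regression with a reference class when every group contains every class. For polynomial losses of degree $k$ one can take $q=k-1$, and $p\le M\binom{d+k}{k}$ regardless of the group sizes. Appendices A and B prove both theorems.

### 5.2 Other learners

**Proposition 5.3 (Flat losses).** *Let $\ell\ge0$ be convex, differentiable on $(-\infty,1)$, and zero exactly on $[1,\infty)$. Use the record loss $\ell(\theta^\top x)$, with $d=M\ge2$ and no background. Put two records in group $1$ and one in every other group. For each $\lambda>0$, there is a nonempty open set of datasets at which any archive that determines the catalog has at least $2^{M-1}$ masks. This holds even when competitors must have the same group sizes.*

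The proposition covers the hinge loss, the squared hinge loss, and $C^\infty$ losses of the same shape. For $M\ge18$, logistic regression on datasets of this format generically needs only $O(M)$ models.

Convexity can be dropped when training is rational. Let $\xi_1,\dots,\xi_M$ have equal dimension, and let $X\in\mathbb R^{\bar p}$, including any background. A training algorithm is *rational of degree $\Delta\ge1$* if every coordinate of every $\theta_z(X)$ is a quotient of polynomials of degree at most $\Delta$. It is *symmetric* if $\theta_{\sigma z}(\sigma X)=\theta_z(X)$ for all permutations $\sigma$ of the deletable groups.

**Theorem 5.4 (Rational training algorithms).** *Consider a symmetric rational algorithm, and set $\tau=\bar p(1+\log_2\Delta)$. Draw masks independently from a permutation-invariant law. Let $\mathcal Z$ consist of the masks whose Hamming weight has probability at least $\mu>0$. Suppose*

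$$n\ge2\lceil(\tau/\mu)\ln(2\tau/\delta)\rceil.$$

*Then, with probability at least $1-\delta$, every $\theta_z$ with $z\in\mathcal Z$ is a rational function of the archived outputs. These functions depend only on the algorithm and the masks. They are valid for all $X$ outside a proper algebraic subset.*

Requests of one fixed size have $\mu=1$. Drawing the size uniformly gives $\mu=1/(M+1)$ and covers the whole catalog.

As an example, run $T$ steps of full-batch gradient descent from a fixed initialization, on a polynomial loss whose gradient has joint degree $k\ge2$ in parameters and data. Then $\Delta\le k^T$. At fixed confidence, $\widetilde O(\bar pT\log k/\mu)$ runs suffice, whatever the width of the network.

### 5.3 Recovery, leakage and precision

The decoder for Theorems 5.1 and 5.2 finds any competitor that satisfies Eq. (1) at every archived pair $(z,\theta_z)$. It answers new requests by training on that competitor. This fitting problem is generally nonconvex, and we claim no running-time bound.

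**Corollary 5.5 (Logistic archives).** *Let $\ell_y(t)=\log(1+e^{-yt})$ with $y=\pm1$. Assume there is no background and $M\ge2\log_2s+16$. The following hold for almost every choice of features.*

*(a) Every archive that determines the catalog also determines each multiset $\{y_ix_i:i\in G_j\}$.*

*(b) Let $\rho$ bound the feature norms, and let $n$ satisfy Eq. (3). With probability at least $1-\delta$, there is a finite $C$ with the following property. Suppose each archived model is reported with error at most $\eta$. Then any dataset with at most $N$ records, with feature norms at most $\rho$, that fits the reports within $\eta$ predicts every target within $C\eta$.*

The constant $C$ depends on the instance, the masks and $\rho$, but not on $\eta$. We do not bound it. Appendix C proves the last three results.

## 6 CONCLUSION

Under the conditions above, generic data allow exact recovery from sparse archives well beyond ridge regression, with no exponential dependence on rank. For logistic regression, uniformly random requests are within a constant factor of the best possible requests. Without a background, however, a sufficient logistic archive encodes every signed record, so it needs the same protection as the data. Efficient decoding, quantitative noise bounds, and private backgrounds for general analytic losses remain open.

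## A FROM RANK CONDITIONS TO EXACT RECOVERY

We use two standard facts. A nonzero analytic function on a connected open set has a null zero set, so an analytic matrix attains its maximal rank on an open set of full measure. Also, the zero set of an analytic map is a countable union of analytic submanifolds (Bierstone & Milman, 1988).

### A.1 Regular archives

Fix the types and $\lambda$, and put $S_k=\{z\in S:z_k=0\}$. Call $S$ *regular* if:

- **(R1)** $\mathbf 1\in S$, and the nonzero masks in $S$ affinely span $\mathbb R^M$.
- **(R2)** For each $k\in[M]$, $d\Theta_{S_k}$ has rank $p-m_k$ at some $X$.
- **(R3)** For each $j\in[M]$ and $z\in\{0,1\}^M$, the matrix $\partial_\xi g_j(\theta_z(X);\xi_j)$ has rank $d$ at some $X$.

These ranks are the largest possible. Hence they hold simultaneously on a dense open set of full measure, and supersets of regular sets are regular.

**Lemma A.1.** *If $Q_1,\dots,Q_d$ are polynomial gradient fields on $\mathbb R^d$ and $\sum_cu_cQ_c(u)\equiv0$, then every $Q_c$ is zero.*

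*Proof.* Treating each degree separately, write $Q_c=\nabla f_c$ with $f_c$ homogeneous of degree $e\ge1$. Set $f=\sum_cu_cf_c$. The hypothesis gives $\partial_cf=f_c$. Euler's identity then gives $(e+1)f=\sum_cu_cf_c=f$. So $f=0$, and $f_c=\partial_cf=0$. □

### A.2 Global uniqueness

**Proposition A.2.** *Let $M\ge3$ and let $S$ be regular. For almost every $X$, $S$ determines the catalog. If there is no background, it also determines the group gradients.*

*Proof.* There are countably many choices of competitor types, so fix one. Primes denote competitor quantities. Call $(X,X')$ *bad* if the archives agree but the conclusion fails. Failure of the conclusion is an open condition, so the bad pairs form a countable union of analytic submanifolds.

Suppose their projection to $X$ is not null. By Sard's theorem, the projection is a submersion at some point of one of these submanifolds. It therefore has an analytic local section $X\mapsto X'(X)$ consisting of bad pairs. Shrink its domain to a product of balls $U=U_0\times\dots\times U_M$ on which the ranks in (R2) and (R3) hold everywhere. Fix $X^\circ\in U$. We show that $(X^\circ,X'(X^\circ))$ is not bad.

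**Separating the groups.** For $k\in[M]$, we have on $U$

$$\Theta'_{S_k}(X'(X))=\Theta_{S_k}(X). \tag{A.1}$$

By the chain rule and Eq. (2), the competitor's evaluation map over $S_k$ has rank at least $p-m_k$. Take its domain to be $\prod_{j\ne k}V'_j(\xi'_j(X))$, which has dimension at most $p'-m'_k$. Summing over $k$ gives

$$(M-1)p+m_0\le(M-1)p'+m'_0.$$

The definition of a competitor gives the reverse inequality. So every inequality is an equality, and each of these evaluation maps is injective.

The right side of Eq. (A.1) does not depend on $\xi_k$. Differentiating in $\xi_k$ and using injectivity gives

$$\partial_{\xi_k}\big[g'_j(\cdot\,;\xi'_j(X))\big]=0\qquad(j\ne k).$$

From now on fix $\xi_0=\xi_0^\circ$. For $j\ge1$, the competitor's $j$th gradient is then an analytic function $h_j(\theta;\xi_j)$ on $\mathbb R^d\times U_j$. Its background gradient is a fixed field $h_0(\theta)$.

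**A common multiplier.** The model $\theta_{\mathbf 1}(X)$ solves Eq. (1) for both $g$ and $h$. Differentiating the two equations in $\xi_j$ gives

$$\partial_\xi h_j=\Lambda(X)\,\partial_\xi g_j\quad\text{at }\theta=\theta_{\mathbf 1}(X), \tag{A.2}$$

where $\Lambda=H'_{\mathbf 1}H_{\mathbf 1}^{-1}$ does not depend on $j$. Put $\Gamma(\theta)=\partial_\xi g_1(\theta;\xi_1^\circ)$ and define

$$D(\theta)=\det(\Gamma\Gamma^\top),\qquad B(\theta)=\partial_\xi h_1(\theta;\xi_1^\circ)\,\Gamma^\top\operatorname{adj}(\Gamma\Gamma^\top).$$

Both are analytic on $\mathbb R^d$. We claim that for every $j\in[M]$,

$$D(\theta)\,\partial_\xi h_j(\theta;\xi_j)=B(\theta)\,\partial_\xi g_j(\theta;\xi_j)\quad\text{on }\mathbb R^d\times U_j. \tag{A.3}$$

First let $j\ge2$ and hold $\xi_1=\xi_1^\circ$. Equation (A.2) for group $1$ gives $D\Lambda=B$ at $\theta_{\mathbf 1}(X)$. So Eq. (A.3) holds at $(\theta_{\mathbf 1}(X),\xi_j)$. Now vary $\xi_j$ and the data of a third deletable group. By (R3) and Eq. (2), these points fill an open set, and the identity theorem proves Eq. (A.3).

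Next, $\partial_\xi g_2$ is surjective at $\theta_{\mathbf 1}(X)$. Equations (A.2) and (A.3) for $j=2$ therefore give $D\Lambda=B$ at $\theta_{\mathbf 1}(X)$ for every $\xi_1\in U_1$. The same open-set argument now proves the case $j=1$.

Integrating Eq. (A.3) over the ball $U_j$ yields analytic fields $C_j$ with

$$D(\theta)h_j(\theta;\xi_j)=B(\theta)g_j(\theta;\xi_j)+C_j(\theta).$$

**Recovering all targets.** Set $C_0=D(\lambda\theta+h_0)-B(\lambda\theta+g_0)$. For every mask $z$,

$$D\Big(\lambda\theta+h_0+\sum_jz_jh_j\Big)-B\Big(\lambda\theta+g_0+\sum_jz_jg_j\Big)=C_0+\sum_jz_jC_j. \tag{A.4}$$

If $z\in S$ is nonzero, both brackets vanish at $\theta_z(X)$. By (R3), this point fills an open set as a retained group varies. Hence $C_0+\sum_jz_jC_j\equiv0$. By (R1), all of $C_0,\dots,C_M$ vanish.

Now let $z$ be arbitrary, and evaluate Eq. (A.4) at $X^\circ$ and $\theta=\theta_z(X^\circ)$. By (R3), $D(\theta)\ne0$. So $\theta$ solves the competitor's stationarity equation, and the catalogs agree.

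**Recovering the gradients.** Without a background, the zero mask has target $0$, so $D(0)\ne0$. The matrix $E=B/D-I$ is analytic near $0$. Since all $C_j$ vanish,

$$E(\theta)\theta=0,\qquad h_j-g_j=Eg_j.$$

Suppose $E\not\equiv0$, and let $E_e$ be its lowest nonzero homogeneous Taylor part, of degree $e$. The degree-$e$ part of the gradient field $h_1-g_1$ is $E_e(\theta)g_1(0;\xi_1)$, so this is also a gradient field. By (R3), $g_1(0;\xi_1)$ fills an open set. Thus every column of $E_e$ is a gradient field. Since $E_e(\theta)\theta=0$, Lemma A.1 gives $E_e=0$, a contradiction. So $h_j=g_j$ near $0$, and hence everywhere.

In both cases the pair at $X^\circ$ is not bad, which is the required contradiction. □

### A.3 The lower bound

**Lemma A.3.** *Let $M\ge2$ and let $S$ be regular. For almost every $X$, $d\Theta_S$ has rank $p$, and no set $T$ with $|T|<p/d$ determines the catalog.*

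*Proof.* Take $X$ where all ranks in (R2) hold. If $r_\psi$ vanishes on $S$, restricting to $S_k$ shows that $\psi_j=0$ for $j\ne k$. Two values of $k$ give $\psi=0$, so the rank is $p$.

For almost every $X$, each of the finitely many maps $\Theta_T$ has constant rank near $X$. Its fiber is then locally a manifold with tangent space $\ker d\Theta_T$. If $|T|d<p$, this kernel has larger dimension than $\ker d\Theta_S$. Hence $\Theta_S$ is not constant on the fiber. □

## B ACQUISITION BOUNDS

### B.1 Detection with Fibonacci weights

Let $\mathcal P=\mathcal P_0\times\dots\times\mathcal P_M$ be a product of finite-dimensional spaces of polynomial maps $\mathbb R^d\to\mathbb R^d$. For $a=(a_0,\dots,a_M)$, put $u(z)=a_0+\sum_jz_ja_j$. Call $\mathcal P$ *detectable at $a$* if every nonzero $P\in\mathcal P$ satisfies, for uniform $z$,

$$\Pr\Big\{P_0(u(z))+\sum_jz_jP_j(u(z))\ne0\Big\}\ge\frac1{16}. \tag{B.1}$$

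**Lemma B.1.** *Suppose $M\ge d(2\nu+6)$ for an integer $\nu$, and one of the following holds.*

*(i) $\mathcal P_0=0$, each $\mathcal P_j$ consists of gradient fields of degree at most $q$, and $2^\nu\ge q+1$.*

*(ii) $d=1$, each $\mathcal P_j$ is spanned by at most $w$ monomials, $2^\nu\ge3w$, and either $\mathcal P_0=0$ or $\mathcal P_1=0$.*

*Then $\mathcal P$ is detectable at almost every $a$, and also at almost every $a$ with $a_0=0$.*

*Proof.* Detectability says that evaluation is injective on every subset of the cube of density greater than $15/16$. These are finitely many rank conditions, polynomial in $a$. So it suffices to find one good $a$ with $a_0=0$.

Split $[M]$ into $d$ consecutive blocks, each of length at least $2\nu+6$. Give position $i$ of block $c$ the vector $F_ie_c$, where $F_1=F_2=1$ and $F_{i+2}=F_{i+1}+F_i$.

The weights $F_2,F_4,\dots$ have distinct subset sums, because each is more than twice the previous one. Fixing up to three consecutive bits leaves at least $\nu+1$ even positions free in each block. The coordinates of $u$ are then independent and nonnegative, and each takes any given value with probability at most $2^{-\nu-1}$.

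Under this conditioning, a nonzero polynomial vanishes at $u$ with probability at most $1/2$ in two situations:

- In case (i), when its degree is at most $q+1$, by the Schwartz–Zippel bound for product distributions.
- In case (ii), when it has at most $3w$ monomials. Descartes' rule then allows at most $3w$ nonnegative roots.

Fix $P\ne0$. Within a block, write $P_{(i)}$ for the component at position $i$.

Suppose that $R=P_{(i+2)}-P_{(i+1)}-P_{(i)}$ is nonzero for some block and some $i$. The patterns $110$ and $001$ on these positions give the same $u$. The two values of the expression in Eq. (B.1) differ by $R(u)$, which is nonzero with probability at least $1/2$ over the other bits. When it is nonzero, at least one pattern gives a nonzero value. Each pattern has probability $1/8$, so Eq. (B.1) follows. If $P_{(2)}\ne P_{(1)}$, the patterns $10$ and $01$ give the same conclusion.

Otherwise $P_{(i)}=F_iQ_c$ throughout block $c$, where $Q_c$ is the block's first component. The expression then equals $P_0(u)+\sum_cu_cQ_c(u)$. In case (i), this has degree at most $q+1$ and is nonzero by Lemma A.1. In case (ii), it equals $uP_1(u)$ or $P_0(u)$, so it is nonzero with at most $w$ monomials. In both cases it is nonzero at $u(z)$ with probability at least $1/2$. □

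### B.2 From polynomials to retrained models

Let $W$ be a finite-dimensional space of analytic fields on $\mathbb R^d$. Write $W^\downarrow$ for the span of the lowest nonzero homogeneous Taylor parts, at $0$, of its elements. Choose a basis of $W$ adapted to the filtration by order of vanishing. Its lowest parts form a basis of $W^\downarrow$. When $d=1$, the space $W^\downarrow$ is therefore spanned by $\dim W$ monomials.

**Lemma B.2.** *Fix $X$ and such spaces $W_0,\dots,W_M$. Suppose $\prod_jW_j^\downarrow$ is detectable at $a_j=-g_j(0;\xi_j)$. Then for all sufficiently large $\lambda$, every nonzero $\psi\in\prod_jW_j$ has $\Pr\{r_\psi(z)\ne0\}\ge1/16$.*

*Proof.* Strong convexity gives $\|\theta_z\|\le\|u(z)\|/\lambda$. Equation (1) then gives $\lambda\theta_z\to u(z)$ as $\lambda\to\infty$. If a basis field $f$ has lowest part $P$ of degree $e$, it follows that $\lambda^ef(\theta_z)\to P(u(z))$.

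After rescaling its columns, the evaluation matrix thus converges to that of $\prod_jW_j^\downarrow$. The limit has full column rank on each of the finitely many sets of density greater than $15/16$. Full column rank is an open condition. □

**Lemma B.3 (Rank growth).** *Associate with each mask a linear map on a fixed space of dimension at most $w$. Suppose each nonzero vector has nonzero image with probability at least $1/32$. If $n\ge64w$, the maps of $n$ independent masks have trivial common kernel with probability at least $1-e^{-n/256}$.*

*Proof.* While the common kernel is nontrivial, each new mask lowers its dimension with conditional probability at least $1/32$. Failure therefore has probability at most $\Pr\{\mathrm{Bin}(n,1/32)\le n/64\}$. The Chernoff bound makes this at most $e^{-n/256}$. □

Apply Lemma B.3 to the $M$-dimensional space of affine functions vanishing at $\mathbf 1$, evaluated at nonzero masks. Detection has probability at least $1/2-2^{-M}$. So for $M\ge3$ and $n\ge64M$, condition (R1) fails with probability at most $e^{-n/256}$.

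### B.3 Proof of Theorem 5.2

For almost every $X$, each $V_j(\xi_j)$ has dimension $m_j$, and $V_j(\xi_j)^\downarrow$ consists of gradient fields of degree at most $q$. The map $X\mapsto(-g_j(0;\xi_j))_{j\ge1}$ is a submersion almost everywhere, so it pulls null sets back to null sets.

For each $k$, apply Lemmas B.1(i) and B.2 to the $M-1$ groups other than $k$. This gives one dataset $X^*$ and one large $\lambda^*$ such that, for all $k$,

$$\Pr\{z_k=0,\ r_\psi(z)\ne0\}\ge\frac1{32}\qquad\text{for all nonzero }\psi\in\prod_{j\ne k}V_j(\xi_j^*).$$

Because $\theta_z\to0$ as $\lambda\to\infty$, we may also require (R3) at $(\lambda^*,X^*)$.

We have $p\ge M$. By Lemma B.3 and a union bound, the random set $S$ is regular at $\lambda^*$, with witness $X^*$, except with probability $(M+1)e^{-n/256}\le\delta$.

The witnessing minors at $X^*$ are nonzero analytic functions of $\lambda$, and there are finitely many sets $S$. So these sets remain regular for all $\lambda$ outside one countable set. Proposition A.2 and Lemma A.3 complete the proof. One null set of datasets serves all $S$. □

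### B.4 Proof of Theorem 5.1

**Independent dilations.** Let $f_1,\dots,f_m$ be nonpolynomial analytic functions on $\mathbb R$. For almost every $b\in\mathbb R^m$, the functions $\alpha\mapsto f_i(b_i\alpha)$ are linearly independent.

To see this, write $f_i(t)=\sum_ec_{i,e}t^e$ near $0$, and choose distinct exponents $e_i$ with $c_{i,e_i}\ne0$. In $\det[c_{i,e_l}b_i^{e_l}]_{i,l}$, different permutations contribute different monomials in $b$. The identity permutation contributes a nonzero one, so the determinant is a nonzero polynomial.

Write $\ell_i=\ell_{y_i}$. We apply this fact within each group to each of the three nonpolynomial families

$$f_i^\perp=\ell_i',\qquad f_i^\parallel(t)=(t\ell_i'(t))',\qquad \ell_i''.$$

**Reduction to one dimension.** Take collinear features $x_i=b_ie_1$. Then $\theta_z=\alpha_ze_1$, where $\alpha_z$ is the target of the scalar instance with features $b_i$. The derivative of $\ell_i'(\theta^\top x)x$ in $x$ is $\ell_i'I+\ell_i''x\theta^\top$. At the present point it equals

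$$\operatorname{diag}\big(f_i^\parallel(b_i\alpha_z),\,f_i^\perp(b_i\alpha_z),\dots,f_i^\perp(b_i\alpha_z)\big).$$

So the evaluation map splits into scalar problems of two kinds. For $f=f^\parallel$ or $f=f^\perp$, let $Y_j=\operatorname{span}\{f_i(b_i\alpha):i\in G_j\}$. For almost every $b$, this space has dimension $|G_j|$.

We claim that for almost every $b$ and all large $\lambda$, for both kinds and all $k\in[M]$,

$$\Pr\{z_k=0,\ r_\psi(z)\ne0\}\ge\frac1{32}\qquad\text{for all nonzero }\psi\in\prod_{j\ne k}Y_j. \tag{B.2}$$

Here and in the next two paragraphs, $r_\psi$ and $g_j$ refer to the scalar instance.

Relabel so that $k=M$, and discard that group. The assumption on $M$ gives $M-1\ge2\lceil\log_2(9s)\rceil+6$, so Lemma B.1(ii) applies with $w=3s$. For $j\ge1$, the numbers $a_j=-\sum_{i\in G_j}\ell_i'(0)b_i$ are nonzero linear forms in disjoint variables. The number $a_0$ is either zero or another such form. There are countably many choices of monomials. Hence, for almost every $b$, all the spaces in Lemma B.1(ii) are detectable at $a$.

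**Without a background.** Here $Y_0=0$, and Lemma B.2 gives Eq. (B.2) directly.

**With a background.** Given $\psi$, define

$$\chi_0=g_1\psi_0-(\lambda\alpha+g_0)\psi_1,\qquad \chi_j=g_1\psi_j-g_j\psi_1\quad(j\ge1).$$

Equation (1) gives $r_\chi(z)=g_1(\alpha_z)r_\psi(z)$. The components of $\chi$ lie in the spaces

$$W_0=g_1Y_0+\alpha Y_1+g_0Y_1,\qquad W_1=0,\qquad W_j=g_1Y_j+g_jY_1\quad(j\ge2).$$

These have dimension at most $3s$ and do not depend on $\lambda$. Lemma B.2 therefore gives Eq. (B.2), once we show that $\chi=0$ implies $\psi=0$.

Let $\mathcal E$ be the field generated over $\mathbb R$ by the functions $e^{c\alpha}$ with $c\in\mathbb R$. The functions $\alpha^me^{c\alpha}$ are linearly independent, so $\alpha$ is transcendental over $\mathcal E$. By assumption 3, $\mathcal E$ contains every $g_j$, $\ell_i'(b_i\alpha)$ and $\ell_i''(b_i\alpha)$. Write $\psi_1=\sum_{i\in G_1}c_if_i(b_i\alpha)$, and view $\chi_0$ as an element of $\mathcal E[\alpha]$.

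- If $f=f^\perp$, its coefficient of $\alpha$ is $-\lambda\sum_ic_i\ell_i'(b_i\alpha)$.
- If $f=f^\parallel$, its coefficient of $\alpha^2$ is $-\lambda\sum_ic_ib_i\ell_i''(b_i\alpha)$.

For almost every $b$, independence of dilations shows that $\chi_0=0$ forces $\psi_1=0$. Then $\chi=0$ gives $g_1\psi_j=0$ for all $j$. Since $g_1(0)\ne0$, we get $\psi=0$. This proves Eq. (B.2).

**Parts (a) and (b).** Fix such a $b$ and a large $\lambda$. Apply Lemma B.3 to the $2M$ scalar problems, each of dimension at most $N$, and to (R1). All succeed except with probability $(2M+1)e^{-n/256}\le\delta$.

On this event, $d\Theta_{S_k}$ has rank $d(N-|G_k|)$ at the collinear dataset, for every $k$. Since $m_j\le d|G_j|$, it follows that $m_j=d|G_j|$ and $p=Nd$, and that (R2) holds. Condition (R3) holds for large $\lambda$ by assumption 2.

The substitution $(\lambda,X)\mapsto(c^2\lambda,cX)$ divides every target by $c$ and preserves the ranks in (R2) and (R3). Regularity at one $\lambda$ therefore gives regularity at every $\lambda$. Proposition A.2 proves (a), and Lemma A.3 proves (b).

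**Part (c).** For single records, Eq. (2) gives $\lambda\,d\theta_z[v]\to-\sum_jz_j\ell_j'(0)v_j$ as $\lambda\to\infty$. Thus (R2) holds whenever each $S_k$ spans the hyperplane $z_k=0$. Condition (R3) and the passage to every $\lambda$ are as above.

Use the first $\lceil(2+\varepsilon)N\rceil$ draws. With probability tending to one, every $k$ is deleted in at least $(1+\varepsilon/3)N$ of them. That many uniform vectors fail to span $\mathbb F_2^{N-1}$ with probability at most $2^{-\varepsilon N/3}$, and spanning modulo $2$ implies spanning over $\mathbb R$. A union bound over $k$ gives (R2). Likewise, with probability tending to one, no draw is zero and the vectors $z-\mathbf 1$ span $\mathbb F_2^N$. This gives (R1). □

## C FLAT LOSSES, RATIONAL ALGORITHMS, AND LOGISTIC ARCHIVES

### C.1 Proof of Proposition 5.3

Let group $1$ be $\{x_1,w\}$ and let group $j\ge2$ be $\{x_j\}$. Write $\vartheta_z$ for the target computed without $w$. Convexity gives $\ell'<0$ on $(-\infty,1)$. At $x_j=\epsilon e_j$ with $\epsilon>0$ small, the problem separates by coordinates. Hence $\vartheta_z=cz$ for some $c>0$ with $\epsilon c<1$.

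Take $w=2e_1/c$. Whenever $z_1=1$, the margin $\vartheta_z^\top w$ equals $2$. The loss of $w$ is then zero, its minimum value, so $\theta_z=\vartheta_z$ for all $z$.

Fix $z^*$ with $z_1^*=1$. The Hamming distance to $z^*$ is affine in $z$. So there is a vector $w^*\ne0$ with

$$c\,z^\top w^*=2\|z-z^*\|_1\qquad\text{for all masks with }z_1=1.$$

Replace $w$ by $w^*$. For $z\ne z^*$, this record is deleted or has margin at least $2$, so the target is unchanged. At $z^*$ the margin is $0$. The new objective is differentiable at $\vartheta_{z^*}$ with gradient $\ell'(0)w^*\ne0$, so this target changes.

The argument uses only that each margin is strictly above or strictly below $1$. By strong convexity, $\vartheta_z$ is continuous in the features. The argument therefore applies on a neighborhood of the dataset, for all $z^*$ at once. An archive that determines the catalog there must contain all $2^{M-1}$ masks $z^*$. □

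### C.2 Proof of Theorem 5.4

For $T\subseteq\mathcal Z$, let $K_T\subseteq\mathbb R(X)$ be the field generated by the coordinates of $\theta_z$ for $z\in T$. Put $K=K_{\mathcal Z}$. It suffices to show that the sampled masks lying in $\mathcal Z$ generate $K$. The resulting finitely many rational identities hold wherever their denominators are nonzero.

**A degree bound.** Suppose $K$ is algebraic over $K_T$. Choose a transcendence basis $f$ of $K$ among the generators of $K_T$. Extend it by data coordinates $x$ to a transcendence basis of $\mathbb R(X)$. The degree $[\mathbb R(X):\mathbb R(f,x)]$ is the size of a generic complex fiber of $(f,x)$. By Bézout's inequality, this is at most $\Delta^{\bar p}$. Since $x$ is algebraically independent over $K$,

$$[K:K_T]\le[K:\mathbb R(f)]=[K(x):\mathbb R(f,x)]\le\Delta^{\bar p}. \tag{C.1}$$

**A small generating set.** At most $\bar p$ masks suffice to reach full transcendence degree. After that, each mask that enlarges the field at least halves the remaining degree. So some $T_*$ with $|T_*|\le\tau$ generates $K$. By symmetry, a permutation $\sigma$ of the groups induces an automorphism of $\mathbb R(X)$ that preserves $K$ and carries $K_{T_*}$ to $K_{\sigma T_*}$. Hence every $\sigma T_*$ generates $K$.

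**Random generation.** Split the sample into two batches. In the first, use the potential $\Phi(T)=\operatorname{trdeg}(K/K_T)$. In the second, given that the first potential has reached zero, use $\Phi(T)=\log_2[K:K_T]$. By Eq. (C.1), both start at most at $\tau$. Each is either zero or at least one.

The decrease from adding $z$ is the transcendence degree, or the logarithm of the degree, of $K_{T\cup\{z\}}$ over $K_T$. This can only shrink as $T$ grows. Adding the masks of $\sigma T_*$ one at a time therefore gives

$$\Phi(T)\le\sum_{z\in T_*}\big[\Phi(T)-\Phi(T\cup\{\sigma z\})\big].$$

Average over $\sigma$. Each $\sigma z$ is uniform on its weight class, so some class in $\mathcal Z$ has mean decrease at least $\Phi(T)/\tau$. A fresh mask falls in that class with probability at least $\mu$, and is then uniform on it. Each draw thus multiplies the expected potential by at most $1-\mu/\tau$.

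After $\lceil(\tau/\mu)\ln(2\tau/\delta)\rceil$ draws, Markov's inequality bounds the probability of a nonzero potential by $\delta/2$. A union bound over the two batches finishes the proof. □

### C.3 Proof of Corollary 5.5

**(a)** By Appendix B.4, the full cube is regular. By Proposition A.2, a competitor with the same catalog has the same group gradients.

Fix a group, write $w_i=y_ix_i$, and let $w_i'$ be the competitor's signed records. The identity $\log(1+e^{-t})=\log2-t/2+\log\cosh(t/2)$ gives

$$\sum_iw_i=\sum_iw_i',\qquad\prod_i\cosh(\theta^\top w_i/2)=\prod_i\cosh(\theta^\top w_i'/2).$$

Restrict the second identity to the complex line through a real $\theta$. The zero of smallest modulus determines the largest $|\theta^\top w_i|$. Cancelling that factor and repeating shows that the multisets of nonzero absolute inner products agree.

There are finitely many matchings and sign choices, so one of them works for a set of $\theta$ of positive measure. Hence the nonzero $w_i'$ are $\pm w_i$, up to order. For generic data no nonempty subset of the $w_i$ sums to zero, so the first identity makes all signs positive. The competitor then has $N$ nonzero records in total, and it has no others.

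**(b)** Work on the event that $S$ is regular. In terms of signed records, the allowed datasets form a finite union of compact sets. By part (a), the function $\|\Theta_S(X')-\Theta_S(X)\|$ vanishes only at the finitely many reorderings of $X$ within groups.

By Lemma A.3, $d\Theta_S$ has rank $Nd$ at these points, so it is injective. Near them, the largest target error is therefore at most a constant times $\|\Theta_S(X')-\Theta_S(X)\|$. Away from them, the archive distance is bounded below and the target error is bounded above, so an inequality of the same form holds.

A dataset that fits the reports within $\eta$ has every archived model within $2\eta$ of the true one. This proves the claim. □
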